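\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Tight oracle complexity for weakly sharp bilevel convex optimization: the exponents $1/2$, $2/5$, and $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, the dimension-free first-order oracle complexity of minimizing a smooth convex function $f$ over the weakly sharp solution set of a composite convex problem $\min\, h+\omega$. The nonsmooth term $\omega$ is known, and only evaluations of $f$ and $h$ are counted. Let $\kappa=L_hD/\alpha$, where $L_h$ is the smoothness constant of $h$, $\alpha$ is the sharpness modulus, and $D$ bounds the initial distance to a solution. For large $\kappa$ and any accuracy $\epsilon<\alpha D/2$, the optimal number of evaluations of $h$ is $\Theta(\kappa^{1/2})$ over the class of all $\omega$. It is $\Theta(\kappa^{2/5})$ over the class of separable $\omega$, which includes box constraints, and $\Theta(\kappa^{1/3})$ on the $\ell_1$ ball of radius $D$. The lower bounds hold for all randomized methods. The upper bounds are attained by a deterministic method that returns an exactly feasible point and also uses the optimal order of evaluations of $f$.
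\end{abstract}

\section{Introduction}

We study the simple bilevel problem
\begin{equation}\label{prob}
\min\ f(x)\quad\text{s.t.}\quad x\in X_h\triangleq\argmin_{u\in\R^n}\ \{\bar h(u)\triangleq h(u)+\omega(u)\}.
\end{equation}
Here $f$ and $h$ are convex with Lipschitz gradients, with constants $L_f$ and $L_h$, and $\omega$ is proper, closed, and convex. The set $X_h$ is assumed to be \emph{$\alpha$-weakly sharp} for some $\alpha>0$, that is,
\begin{equation}\label{sharp}
\bar h(x)-\bar h^*\ge\alpha\dist(x,X_h)\quad\text{for all }x\in\R^n,
\end{equation}
where $\bar h^*=\min\bar h$. Let $f^*$ be the optimal value of \eqref{prob}, and let a solution $x^*$ lie within distance $D$ of the initial point.

Samadi, Burbano, and Yousefian~\cite{SBY} solve \eqref{prob} by the regularized accelerated proximal method (R-APM), which applies FISTA~\cite{BT} to $\bar h+\eta f$. For $\eta\le\alpha/(2\|\nabla f(x^*)\|)$, both suboptimality and infeasibility fall below $\epsilon$ in $\mathcal O(\epsilon^{-1/2})$ iterations. This power of $\epsilon$ is optimal in general, because \eqref{prob} contains smooth single-level minimization. That argument, however, takes $\bar h=0$ and says nothing about the cost of the lower level. We ask how many evaluations of $h$ are necessary, as a function of
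\[
\kappa\triangleq L_hD/\alpha .
\]
A nonconstant smooth function cannot satisfy \eqref{sharp}, so sharpness always comes from $\omega$. We show that the structure of $\omega$ changes the exponent of $\kappa$. Table~\ref{tab} gives the results. Its last row concerns the constraint set of the sparse regression experiments in~\cite{SBY}.

\begin{table}[t]
\centering
\caption{Oracle calls for problem \eqref{prob} under \eqref{sharp}. The first row is the bound for $|f-f^*|\le\epsilon$ with the largest admissible $\eta$. The other rows are worst cases over the dimension, for large $\kappa$ and small $\epsilon$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Nonsmooth term $\omega$ & Calls to $h$ & Calls to $f$\\
\hline
R-APM \cite{SBY} & arbitrary & \multicolumn{2}{c|}{$\mathcal O\big(D\sqrt{(L_f+L_h\|\nabla f(x^*)\|/\alpha)/\epsilon}\,\big)$ each}\\
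\hline
 & arbitrary & $\Theta(\kappa^{1/2})$ & $\Theta((L_fD^2/\epsilon)^{1/2})$\\
{\bf This work} & separable & $\Theta(\kappa^{2/5})$ & $\Theta((L_fD^2/\epsilon)^{1/2})$\\
 & indicator of $\{\|x\|_1\le D\}$ & $\Theta(\kappa^{1/3})$ & $\Theta((L_fD^2/\epsilon)^{1/3})$\\
\hline
\end{tabular}
\end{table}

Work following~\cite{SBY} has mostly concerned the dependence on $\epsilon$. Chen et al.~\cite{Chen} and Cao et al.~\cite{Cao} treat H\"olderian error bounds and recover $\mathcal O(\epsilon^{-1/2})$ under \eqref{sharp}. Song et al.~\cite{Song} give sharp bounds on the regularization error. Zhang et al.~\cite{Zhang} obtain $\widetilde{\mathcal O}(\epsilon^{-1/2})$ for one-sided suboptimality without any error bound, with lower bounds inherited from the single-level case. Merchav and Sabach~\cite{MS} prove feasibility after finitely many steps under \eqref{sharp}, allowing nonconvex $f$. For the lower-level problem alone, finite termination under \eqref{sharp} is classical~\cite{Ferris,BF}, and restarting an accelerated method~\cite{NN,RA} gives $\mathcal O(\kappa^{1/2})$. This is the best previous bound in terms of $\kappa$ that we know for general or separable $\omega$.

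A separate line of work minimizes Euclidean-smooth convex functions over the $\ell_1$ ball, without sharpness. Mart\'inez-Rubio et al.~\cite{MBGM} and Loginov et al.~\cite{Log} reach error $\widetilde{\mathcal O}(K^{-3})$ in $K$ calls, and Ouyang~\cite{Ou} reaches $\mathcal O(K^{-3})$ for quadratics. The matching exponent in the lower bound comes from the local smoothing technique of Guzm\'an and Nemirovski~\cite{GN}. We use that technique, and we take from~\cite{MBGM} the idea of coupling descent steps with deep cuts. The hard instances in those works need not be weakly sharp, so they do not give lower bounds in terms of $\kappa$.

Our contributions are the following.
\begin{itemize}
\item[(i)] We prove the lower bounds $\Omega(\kappa^{1/2})$, $\Omega(\kappa^{2/5})$, and $\Omega(\kappa^{1/3})$ on a flow polytope, a cube, and an $\ell_1$ ball, respectively, in dimensions that grow with $\kappa$. They hold for randomized methods that know the polytope and may query anywhere in $\R^n$.
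\item[(ii)] We match these bounds with no logarithmic loss. In particular, $\mathcal O(\kappa^{2/5})$ calls suffice for every separable $\omega$, although $L_h$, $D$, and $\alpha$ are all Euclidean quantities. The method computes centroids of log-concave measures, and we bound its oracle calls only, not its arithmetic cost.
\end{itemize}
The upper bound for arbitrary $\omega$ combines known facts, and the powers of $\epsilon$ in Table~\ref{tab} are the known single-level ones. We include their proofs to give the full complexity of \eqref{prob}.

Section~\ref{sec:pre} fixes the model and collects consequences of weak sharpness. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:hard} the hard instances. The main theorem is in Section~\ref{sec:main}, and Section~\ref{sec:con} concludes.

\section{Mathematical preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$, $\dist$, and $\Pi$ for the Euclidean norm, distance, and projection, and $B(x,\rho)$ for the closed Euclidean ball. The $\ell_1$ distance is $\dist_1$, and $e_i$ is the $i$th coordinate vector. Smoothness and Lipschitz constants are Euclidean. As usual, $\prox_\psi[x]=\argmin_u\{\psi(u)+\frac12\|u-x\|^2\}$. From here on, $\mathcal O(\cdot)$ hides universal constants only.

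\begin{lemma}[{\cite[Lemma 2.3, Theorem 4.4]{BT}; see also \cite[Chapter 10]{Beck}}]\label{lem:fista}
Let $\phi=\phi_0+\psi$, with $\phi_0$ convex and $L$-smooth and $\psi$ proper, closed, and convex. Let $x^\circ$ minimize $\phi$. Set $q(y)\triangleq\prox_{\psi/L}[y-\nabla\phi_0(y)/L]$ and $G(y)\triangleq L(y-q(y))$. Then
\begin{equation}\label{pg}
\phi(u)\ge\phi(q(y))+\langle G(y),u-y\rangle+\tfrac1{2L}\|G(y)\|^2\quad\text{for all }u,y\in\R^n.
\end{equation}
Moreover, $K\ge1$ steps of FISTA from $x_0$ evaluate $q$ at $K$ points and return $x_K$ with $\phi(x_K)-\phi(x^\circ)\le 2L\|x_0-x^\circ\|^2/(K+1)^2$.
\end{lemma}

\subsection{Problem classes and oracle model}
We place the initial point at the origin.

\begin{assumption}\label{ass}
(i) The functions $f,h:\R^n\to\R$ are convex, $f$ is $L_f$-smooth, $h$ is $L_h$-smooth, and $\omega$ is proper, closed, and convex. (ii) The set $X_h$ is nonempty and satisfies \eqref{sharp}. (iii) Problem \eqref{prob} has a solution $x^*$ with $\|x^*\|\le D$.
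\end{assumption}

We consider three classes of instances satisfying Assumption~\ref{ass}.
\begin{itemize}
\item[(A)] The function $\omega$ is arbitrary.
\item[(S)] It is separable: $\omega(x)=\sum_i\omega_i(x_i)$, with each $\omega_i$ proper, closed, and convex.
\item[(B)] It is the indicator function of the ball $\{x:\|x\|_1\le D\}$.
\end{itemize}

\begin{definition}
A \emph{call} to $h$ at any $y\in\R^n$ returns $(h(y),\nabla h(y))$, and likewise for $f$. A \emph{method} knows $n,\omega,L_f,L_h,\alpha,D$, and $\epsilon$. It chooses its calls and its output as measurable functions of the earlier answers and, if randomized, of a random seed. All other computation is free. An \emph{$\epsilon$-solution} is a point $x$ with $|f(x)-f^*|\le\epsilon$ and $\bar h(x)-\bar h^*\le\epsilon$.
\end{definition}

\subsection{Consequences of weak sharpness}
The next lemma gives composite versions of classical facts on weak sharp minima~\cite{Ferris,BF} and exact regularization~\cite{FT}. It shows that one exact lower-level solution makes all further calls to $h$ unnecessary.

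\begin{lemma}\label{lem:lin}
Let Assumption~\ref{ass} hold. Fix $\bar x\in X_h$, and set $g=\nabla h(\bar x)$ and $\tilde h(x)=\langle g,x-\bar x\rangle+\omega(x)-\omega(\bar x)$.

\noindent(i) The function $\tilde h$ vanishes on $X_h$, and $\bar h(x)-\bar h^*\ge\tilde h(x)\ge\alpha\dist(x,X_h)$ for all $x$.

\noindent(ii) If $t>0$ and $t\ge\|y-\bar x\|/\alpha$, then $\Pi_{X_h}(y)=\prox_{t\omega}[y-tg]$.

\noindent(iii) Let $q$ be the map of Lemma~\ref{lem:fista} for $h+\omega$. If $\bar h(y)-\bar h^*<\alpha^2/(8L_h)$, then $q(y)\in X_h$.
\end{lemma}
\begin{proof}
(i) Every $z\in X_h$ satisfies $-\nabla h(z)\in\partial\omega(z)$. Cocoercivity of $\nabla h$ and monotonicity of $\partial\omega$ give
\[
\|\nabla h(z)-g\|^2\le L_h\langle\nabla h(z)-g,z-\bar x\rangle\le0 .
\]
Thus $0\in\partial\tilde h(z)$ for all $z\in X_h$, and so $\tilde h(z)=\min\tilde h=\tilde h(\bar x)=0$. The first inequality is the convexity of $h$. For the second, let $x\in\operatorname{dom}\omega$, $z=\Pi_{X_h}(x)$, and $\tau\in(0,1]$. Then
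\[
\alpha\tau\|x-z\|\le\bar h(z+\tau(x-z))-\bar h(z)\le\tau\tilde h(x)+\tfrac12L_h\tau^2\|x-z\|^2 .
\]
Divide by $\tau$ and let $\tau\to0$.

(ii) Let $z=\Pi_{X_h}(y)$. For every $x$,
\[
\langle y-z,x-z\rangle\le\langle y-z,x-\Pi_{X_h}(x)\rangle\le\|y-\bar x\|\dist(x,X_h)\le t\tilde h(x).
\]
Hence $y-z\in t\,\partial\tilde h(z)$, which is the claim.

(iii) Taking $u=y$ in \eqref{pg} gives $\|G(y)\|<\alpha/2$. The vector $v=G(y)-\nabla h(y)+\nabla h(q(y))$ lies in $\partial\bar h(q(y))$, and $\|v\|\le2\|G(y)\|<\alpha$. Since $\alpha\dist(q(y),X_h)\le\bar h(q(y))-\bar h^*\le\|v\|\dist(q(y),X_h)$, the distance is zero.
\end{proof}

In classes (S) and (B), Euclidean sharpness implies sharpness in the larger $\ell_1$ distance, with no dimensional factor.

\begin{lemma}\label{lem:l1}
In classes (S) and (B), $\bar h(x)-\bar h^*\ge\frac\alpha2\dist_1(x,X_h)$ for all $x$.
\end{lemma}
\begin{proof}
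By Lemma~\ref{lem:lin}(i), $X_h=\argmin\tilde h$, and it suffices to bound $\tilde h$ from below.

In class (S), write $\tilde h(x)=\sum_i\tilde h_i(x_i)$ with $\min\tilde h_i=0$. Then $X_h$ is the product of the intervals $S_i=\argmin\tilde h_i$. Applying Lemma~\ref{lem:lin}(i) to points that differ from $\bar x$ only in coordinate $i$ gives $\tilde h_i(t)\ge\alpha\dist(t,S_i)$. Now sum over $i$.

In class (B), $\tilde h$ is affine on the ball, so $X_h$ is the convex hull of some of its vertices. Suppose a vertex $v=\sigma De_i$, with $\sigma=\pm1$, is not among them. Then $\sigma x_i\le0$ on $X_h$, so $\dist(v,X_h)\ge D\ge\frac12\dist_1(v,X_h)$. Thus $\tilde h\ge\frac\alpha2\dist_1(\cdot,X_h)$ at every vertex. By convexity of the distance, this extends to the ball. Outside the ball, $\tilde h=\infty$.
\end{proof}

\section{The algorithm}\label{sec:alg}

Lemma~\ref{lem:l1} turns a bound on the lower-level gap into an $\ell_1$ bound on the distance to $X_h$. Algorithm~\ref{alg} uses such a bound to halve the gap. We state it for the function $\phi$ of Lemma~\ref{lem:fista}, since it will be applied at both levels. It keeps the proximal gradient step of FISTA but replaces the momentum by a center-of-gravity rule~\cite{Levin} for a Laplace measure. The choice of this measure is what avoids logarithmic factors.

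\begin{algorithm}[h]
\caption{Proximal gradient method with Laplace centroids}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0\in\operatorname{dom}\phi$ and scalars $\Delta,R>0$.
\STATE $m:=\lceil10(LR^2/\Delta)^{1/3}\rceil$, \ $\delta:=\sqrt{m\Delta/(2L)}$, \ $x:=x_0$, \ $P:=\R^n$
\STATE $\mu:=$ the probability measure with density proportional to $\exp(-4\|u-x_0\|_1/\delta)$
\FOR{$k=1,\dots,3m$}
\STATE $z:=\mu(P)^{-1}\int_Pu\,d\mu(u)$, \ $y:=x+(z-x)/m$
\IF{$\phi(q(y))\le\phi(x)-\Delta/(4m)$}
\STATE $x:=q(y)$ \quad (descent step)
\ELSE
\STATE $P:=P\cap\{u:\langle G(y),u-z\rangle\le0\}$ \quad (cutting step)
\ENDIF
\ENDFOR
\STATE {\bf return:} $x$
\end{algorithmic}
\end{algorithm}

The analysis uses two known inequalities. The first also shows that $\mu(P)$ stays positive, so the algorithm is well defined for every input.

\begin{lemma}\label{lem:known}
(i) {\rm(Gr\"unbaum's inequality for log-concave densities \cite[Lemma 5.12]{LV})} Under a log-concave probability density on $\R^n$, every closed halfspace containing the centroid has probability at least $1/e$.

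\noindent(ii) {\rm(\v Sid\'ak \cite{Sidak})} If $(Z_1,\dots,Z_T)$ is a centered Gaussian vector and $\delta>0$, then $\Prob(\max_t|Z_t|\le\delta)\ge\prod_t\Prob(|Z_t|\le\delta)$.
\end{lemma}

\begin{lemma}\label{lem:cuts}
Let $\mu$ be as in Algorithm~\ref{alg} and let $P_0=\R^n$. For $t=1,\dots,T$, let $z_t$ be the centroid of $\mu$ on $P_{t-1}$, let $v_t$ be a unit vector, and let $P_t=P_{t-1}\cap\{u:\langle v_t,u-z_t\rangle\le0\}$. If a point $x^\circ$ satisfies $\langle v_t,z_t-x^\circ\rangle\ge\delta$ for all $t$, then
\[
T\le20\,\|x^\circ-x_0\|_1/\delta .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:known}(i), $\mu(P_T)\le(1-1/e)^T\le e^{-0.45T}$. We now bound $\mu(P_T)$ from below.

Let $b=\delta/4$, and let $W$ be a random vector with density proportional to $e^{-\|w\|_1/b}$. Set $Q=\{w:\max_t|\langle v_t,w\rangle|\le\delta\}$. The hypothesis gives $x^\circ+Q\subseteq P_T$. By the triangle inequality in the exponent of the density,
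\begin{equation}\label{shift}
\mu(P_T)\ge e^{-\|x^\circ-x_0\|_1/b}\,\Prob(W\in Q).
\end{equation}
We may write $W_i=b\sqrt{2\zeta_i}\,\xi_i$, where the $\zeta_i$ are exponential with mean one, the $\xi_i$ are standard normal, and all are independent. Indeed, both sides have characteristic function $1/(1+b^2s^2)$. Given $\zeta$, the variables $\langle v_t,W\rangle$ are jointly Gaussian and centered. Their variances $\sigma_t^2=2b^2\sum_iv_{t,i}^2\zeta_i$ satisfy $\E\sigma_t^2=2b^2$.

We claim that $\Prob(|\xi_1|\le s)\ge e^{-2/s^2}$ for all $s>0$. For $s\ge\sqrt2$, Chebyshev's inequality gives the bound $1-s^{-2}\ge e^{-2/s^2}$. For $s<\sqrt2$, put $r=\sqrt2/s$. The probability is concave in $s$ and is at least $1/2$ at $s=\sqrt2$. It is therefore at least $1/(2r)\ge1/(1+r^2)\ge e^{-r^2}$, which proves the claim.

Lemma~\ref{lem:known}(ii), applied conditionally on $\zeta$, and Jensen's inequality now give
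\[
\Prob(W\in Q)\ge\E\exp\Big(-\frac2{\delta^2}\sum_t\sigma_t^2\Big)\ge e^{-4b^2T/\delta^2}=e^{-T/4}.
\]
With \eqref{shift}, this yields $0.45\,T\le4\|x^\circ-x_0\|_1/\delta+T/4$.
\end{proof}

\begin{lemma}\label{lem:half}
Suppose that a minimizer $x^\circ$ of $\phi$ satisfies $\phi(x_0)-\phi(x^\circ)\le\Delta$ and $\|x_0-x^\circ\|_1\le R$. Then Algorithm~\ref{alg} returns $x$ with $\phi(x)-\phi(x^\circ)\le\Delta/2$. It makes $\mathcal O(1+(LR^2/\Delta)^{1/3})$ calls to $\phi_0$.
\end{lemma}
\begin{proof}
There are at most $6m+1$ calls. Suppose the final gap exceeds $\Delta/2$. Then the gap exceeds $\Delta/2$ throughout. There are thus fewer than $2m$ descent steps, and so more than $m$ cutting steps.

Consider a cutting step and write $G=G(y)$. Add $m-1$ times \eqref{pg} at $u=x$ to \eqref{pg} at $u=x^\circ$. Since $(m-1)x+x^\circ-my=x^\circ-z$, we obtain
\begin{align*}
\langle G,z-x^\circ\rangle&\ge m\big(\phi(q(y))-\phi(x)\big)+\phi(x)-\phi(x^\circ)+\frac m{2L}\|G\|^2\\
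&>\frac\Delta4+\frac m{2L}\|G\|^2\ \ge\ \delta\|G\| .
\end{align*}
In particular $G\ne0$, and Lemma~\ref{lem:cuts} applies to the cutting steps with $v_t=G/\|G\|$. Their number is at most $20R/\delta=\sqrt{800LR^2/(m\Delta)}<m$, because $m^3\ge1000LR^2/\Delta$. This is a contradiction.
\end{proof}

\section{The hard instances}\label{sec:hard}

Since $\omega$ is known, a sharp minimizer cannot be hidden by a random rotation of the problem. We hide it among the vertices of a fixed polytope. Each hard function is a smoothed maximum of simple pieces. One piece is active near the hidden vertex and makes it a sharp minimizer. The others dominate that piece wherever the method is likely to query. We first record the properties of the smoothing.

\begin{lemma}\label{lem:env}
Fix $L,\rho>0$. For a convex $1$-Lipschitz $p:\R^n\to\R$, let $M[p](x)\triangleq L\min_u\{\rho p(u)+\frac12\|u-x\|^2\}$. Then $M[p]$ is convex and $L$-smooth, and $L\rho(p-\rho/2)\le M[p]\le L\rho p$. Its value and gradient at $x$ depend only on the restriction of $p$ to $B(x,\rho)$. If that restriction is affine with gradient $v$, then $\nabla M[p](x)=L\rho v$.
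\end{lemma}
\begin{proof}
The function $M[p]$ is $L$ times the Moreau envelope of $\rho p$. It is therefore convex and $L$-smooth, with gradient $L(x-u)$, where $u$ is the minimizer~\cite[Chapter 6]{Beck}. From $x-u\in\rho\,\partial p(u)$ we get $u\in B(x,\rho)$, which gives the last two assertions. The upper bound follows by testing $u=x$, and the lower bound from $p(u)\ge p(x)-\|u-x\|$.
\end{proof}

\subsection{A hidden sequence of coordinates}
The first construction adds a sharpness piece to a max-type chain as in~\cite{NY,GN}. As in~\cite{DG}, a norm term makes distant queries uninformative.

\begin{lemma}\label{lem:chain}
Let $L,a>0$, let $m\ge1$ be an integer, let $N=25600m^5$, and let $w\in\R^m$ be a probability vector. For a sequence $I=(i_1,\dots,i_m)$ of distinct coordinates, put $x^I=a\sum_je_{i_j}$. There are convex $L$-smooth functions $H_I$ with
\begin{equation}\label{grad}
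\nabla H_I(x^I)=-\frac{La}{64m}\sum_{j=1}^mw_je_{i_j}
\end{equation}
and the following property. Let $I$ be random, with
\begin{equation}\label{spread}
\Prob(i_j=i\mid i_1,\dots,i_{t-1})\le1/N\quad\text{for all coordinates $i$ and all }1\le t\le j\le m .
\end{equation}
Then the output $\hat x$ of any randomized method making at most $m/2$ calls to $H_I$ satisfies, with probability at least $3/4$,
\begin{equation}\label{far}
\|\hat x-x^I\|\ge\frac{a\sqrt m}2\quad\text{and}\quad H_I(\hat x)-H_I(x^I)\ge\frac{La^2}{64m}.
\end{equation}
\end{lemma}
\begin{proof}
Set $d=a\sqrt m=\|x^I\|$ and $\rho=a/(16m)$. Define
\[
c_j(x)=a-x_{i_j}-4j\rho,\qquad s(x)=\tfrac12\sum_jw_j(a-x_{i_j}),\qquad r(x)=2\|x\|-3d .
\]
The functions $p=\frac12\max\{c_1,\dots,c_m,s,r\}$ and $p_t=\frac12\max\{c_1,\dots,c_t,r\}$ are convex and $1$-Lipschitz. Let $H_I=M[p]$.

On $B(x^I,\rho)$ we have $c_j\le-3\rho$, $r\le2\rho-d\le-14\rho$, and $s\ge-\rho/2$. So $p=s/2$ there. Lemma~\ref{lem:env} gives \eqref{grad} and $H_I(x^I)\le0$.

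For $1\le t\le m$, call $x$ \emph{$t$-blind} if $\|x\|>5d$, or if $|x_{i_j}|\le\rho$ for all $j\ge t$. We claim that
\begin{equation}\label{blind}
x\text{ is $t$-blind}\quad\Longrightarrow\quad p=p_t\ge5a/16\ \text{ on }B(x,\rho).
\end{equation}
Let $u\in B(x,\rho)$. In the first case $\|u\|\ge4d$, so $r(u)\ge\|u\|+a$, and $r$ dominates all other pieces. In the second case $|u_{i_j}|\le2\rho$ for $j\ge t$. Hence $c_t(u)\ge a-2\rho-4t\rho\ge c_j(u)$ for $j>t$, and $c_t(u)\ge5a/8$. Moreover,
\[
s(u)\le\tfrac12\big(\max_jc_j(u)+a/4\big)\le\max_jc_j(u).
\]
This proves \eqref{blind}.

Fix the seed. We may assume that the method makes exactly $K=\lfloor m/2\rfloor$ calls. Consider an auxiliary run in which the $t$th query $y_t$ is answered with $M[p_t]$, and let $y_{K+1}$ be its output. Each $y_t$ is a function of $i_1,\dots,i_{t-1}$. If $\|y_t\|\le5d$, then at most $25d^2/\rho^2=6400m^3$ of its coordinates exceed $\rho$ in absolute value. By \eqref{spread} and a union bound over $t$ and $j$, the probability that some $y_t$ is not $t$-blind is at most $m^2\cdot6400m^3/N=1/4$.

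Suppose every $y_t$ is $t$-blind. By \eqref{blind}, Lemma~\ref{lem:env}, and induction on $t$, the true run coincides with the auxiliary run. So $\hat x$ is $(K+1)$-blind. Either $\|\hat x\|>5d$, or $\|\hat x-x^I\|\ge(a-\rho)\sqrt{m/2}$. In both cases $\|\hat x-x^I\|\ge d/2$. Finally, $H_I(\hat x)\ge L\rho(5a/16-\rho/2)\ge L\rho a/4=La^2/(64m)$.
\end{proof}

\subsection{A hidden vertex of the $\ell_1$ ball}
A vertex of the $\ell_1$ ball has one nonzero coordinate, so it cannot encode a sequence. The second construction instead penalizes every coordinate except a hidden one. Random offsets ensure that a query exposes at most two new penalized coordinates on average.

\begin{lemma}\label{lem:ball}
Let $L,D>0$ and $n\ge20$. There are a random index $j$ and a random convex $L$-smooth function $h$ on $\R^n$ such that
\begin{equation}\label{ballsharp}
h(x)-h(De_j)\ge\frac{LD}{160n^3}\|x-De_j\|\quad\text{whenever }\|x\|_1\le D .
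\end{equation}
The output $\hat x$ of any randomized method making at most $n/20$ calls to $h$ satisfies $\|\hat x-De_j\|\ge D/2$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\rho=D/(40n^2)$, and let $\pi$ be the projection onto the hyperplane $\{x:\sum_ix_i=D\}$. For each pair $(i,k)$ with $1\le i\le n$ and $k\ge1$, toss an independent coin with probability $1/n$ of heads. Let $Y_i$ be the least $k$ for which $(i,k)$ is heads, so $\E Y_i=n$. Let $j$ be uniform on $\{1,\dots,n\}$ and independent of the coins. Define
\[
c_i(x)=\pi(x)_i-2\rho Y_i,\qquad s_j(x)=\frac{D-\pi(x)_j}{2n},\qquad p_0=\max_ic_i,\qquad p_j=\max\Big\{\max_{i\ne j}c_i,\ s_j\Big\}.
\]
These functions are convex and $1$-Lipschitz. Put $h_l(x)=M[p_l](x)-\frac{L\rho}{2n^2}\sum_ix_i$ for $l\in\{0,j\}$, and let $h=h_j$.

\emph{Sharpness.} On $B(De_j,\rho)$ we have $c_i\le-\rho\le s_j$ for $i\ne j$, so $p_j=s_j$. Lemma~\ref{lem:env} gives $\nabla h(De_j)=-\frac{L\rho}{2n}e_j$. If $\|x\|_1\le D$, then $\sum_{i\ne j}|x_i|\le D-x_j$, so $\|x-De_j\|\le2(D-x_j)$. Now \eqref{ballsharp} follows from the convexity of $h$.

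\emph{Comparison with $h_0$.} Let $J(x)=\{i:c_i(x)>p_0(x)-2\rho\}$. On $B(x,\rho)$ we have $p_0=\max_{i\in J(x)}c_i$. Let $\mathcal E$ be the event $2\rho\sum_iY_i\le D/2$. The left side has mean $D/20$, so $\Prob(\mathcal E)\ge9/10$. On $\mathcal E$, every $u$ satisfies $np_0(u)\ge\sum_ic_i(u)\ge D/2$, and therefore
\[
s_j(u)=\frac1{2n}\sum_{i\ne j}\big(c_i(u)+2\rho Y_i\big)\le\frac{np_0(u)+D/2}{2n}\le p_0(u).
\]
Hence, if $\mathcal E$ holds and $j\notin J(x)$, then $p_j=p_0$ on $B(x,\rho)$. In that case $h$ and $h_0$ give the same answer at $x$.

\emph{The run on $h_0$.} Fix the seed and run the method on $h_0$. Let $y_1,\dots,y_K$ be its queries, where $K\le n/20$, and let $\hat x_0$ be its output. We show that $\mathcal J=\bigcup_tJ(y_t)$ satisfies $\E|\mathcal J|\le2K$.

To answer a query $y$, give the pair $(i,k)$ the score $\pi(y)_i-2\rho k$. Inspect the coins in decreasing order of score, breaking ties by $i$, until one shows heads. Its score is $p_0(y)$. Then inspect the remaining coins with scores in $(p_0(y)-2\rho,\,p_0(y)]$. There is at most one of these for each $i$. The inspected coins determine $J(y)$ and $(Y_i)_{i\in J(y)}$. They therefore determine the answer and the next query.

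Each coin to be inspected is thus chosen from earlier outcomes, so a coin inspected for the first time is heads with conditional probability $1/n$. For each query, the first pass uncovers at most one new head, and the second at most one in expectation. Every $i\in\mathcal J$ has an inspected head $(i,Y_i)$. So $\E|\mathcal J|\le2K$.

\emph{Conclusion.} The pair $(\mathcal J,\hat x_0)$ is independent of $j$. Hence $\Prob(j\in\mathcal J)\le2K/n\le1/10$. At most one of the points $De_i$ is within distance $D/2$ of $\hat x_0$, so $\Prob(\|\hat x_0-De_j\|<D/2)\le1/n\le1/20$. On $\mathcal E\cap\{j\notin\mathcal J\}$, the runs on $h$ and $h_0$ coincide. Therefore $\Prob(\|\hat x-De_j\|<D/2)\le\frac1{10}+\frac1{10}+\frac1{20}=\frac14$.
\end{proof}

\section{Main Result}\label{sec:main}

We now combine the preceding lemmas.

\begin{theorem}\label{thm}
There are universal constants $c,C>0$ with the following property. Let $L_f,L_h,\alpha,D,\epsilon>0$ and $\kappa=L_hD/\alpha$. Fix one of the three classes, and set
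\[
(\theta,\nu)=(\tfrac12,\tfrac12)\text{ for (A)},\qquad(\theta,\nu)=(\tfrac25,\tfrac12)\text{ for (S)},\qquad(\theta,\nu)=(\tfrac13,\tfrac13)\text{ for (B)}.
\]

\noindent(i) [Upper bound] There is a deterministic method that, on every instance of the class, returns $x\in X_h$ with $0\le f(x)-f^*\le\epsilon$. It makes at most $C(1+\kappa^\theta)$ calls to $h$ and at most $C(1+(L_fD^2/\epsilon)^\nu)$ calls to $f$.

\smallskip
\noindent(ii) [Lower bound for $h$] Let $\kappa\ge C$. There are a dimension $n$ and a polytope $X\subset\R^n$ such that the following holds. For every randomized method making at most $c\kappa^\theta$ calls to $h$, and any number of calls to $f$, the class contains an instance with $\omega$ the indicator of $X$ on which the output $\hat x$ satisfies
\[
\dist(\hat x,X_h)\ge D/2\quad\text{and}\quad\bar h(\hat x)-\bar h^*\ge\alpha D/2
\]
with probability at least $3/4$.

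\smallskip
\noindent(iii) [Lower bound for $f$] Let $L_fD^2/\epsilon\ge C$. For every randomized method making at most $c(L_fD^2/\epsilon)^\nu$ calls to $f$, and any number of calls to $h$, the class contains an instance on which $f(\hat x)-f^*>\epsilon$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
(i) By decreasing $\alpha$ if necessary, we may assume $\kappa\ge1$. The method has two stages.

\emph{Stage 1: finding a point of $X_h$.} Apply $\lceil\kappa^\theta\rceil$ steps of FISTA to $\bar h$ from the origin. By Lemma~\ref{lem:fista}, the lower-level gap is then at most $\Delta_0=2L_hD^2\kappa^{-2\theta}$. Put
\[
\Delta_j=2^{-j}\Delta_0,\qquad\lambda_j=L_h\Delta_j/\alpha^2=2^{1-j}\kappa^{2-2\theta}.
\]
For each $j\ge0$ with $\lambda_j\ge1/8$, we run a phase that reduces the bound on the gap from $\Delta_j$ to $\Delta_{j+1}$. By Lemma~\ref{lem:lin}(iii), one further proximal gradient step then gives a point $\bar x\in X_h$. There are $\mathcal O(1+\log\kappa)$ phases, which depend on the class as follows.

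In class (A), the current point is within distance $\Delta_j/\alpha$ of $X_h$. By Lemma~\ref{lem:fista}, $\lceil2\lambda_j^{1/2}\rceil$ steps of FISTA suffice. The total is $\mathcal O(\lambda_0^{1/2})=\mathcal O(\kappa^{1/2})$.

In class (S), Lemma~\ref{lem:l1} allows us to use Algorithm~\ref{alg} with $\Delta=\Delta_j$ and $R=2\Delta_j/\alpha$. By Lemma~\ref{lem:half}, the phase costs $\mathcal O(\lambda_j^{1/3})$ calls. Since $\lambda_0=2\kappa^{6/5}$, the total is $\mathcal O(\kappa^{2/5})$.

In class (B), we use Algorithm~\ref{alg} with $\Delta=\Delta_j$ and $R=2\min\{\Delta_j/\alpha,D\}$. The phase costs $\mathcal O(1+\min\{\lambda_j,\kappa^2/\lambda_j\}^{1/3})$ calls. The minimum is at most $\kappa$ and decays geometrically on both sides of $\lambda_j=\kappa$. The total is therefore $\mathcal O(\kappa^{1/3})$.

\emph{Stage 2: minimizing $f$ over $X_h$.} One call gives $g=\nabla h(\bar x)$. By Lemma~\ref{lem:lin}(ii), we can now project onto $X_h$ without calling $h$. Let $\phi$ be the sum of $f$ and the indicator of $X_h$. In classes (A) and (S), apply $\lceil(2L_fD^2/\epsilon)^{1/2}\rceil$ steps of FISTA to $\phi$ from the origin. In class (B), one such step gives a gap of at most $L_fD^2/2$. Halve this bound repeatedly, by Algorithm~\ref{alg} with $R=2D$, until it is at most $\epsilon$. The costs grow geometrically and sum to $\mathcal O(1+(L_fD^2/\epsilon)^{1/3})$. In all cases the output lies in $X_h$, so $f(x)\ge f^*$.

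\smallskip
(ii) For each class we give a fixed polytope $X$ and a random $h$. The set $X_h$ will be $\alpha$-weakly sharp and will consist of one point of norm $D$. Assumption~\ref{ass} then holds with any fixed convex $L_f$-smooth $f$, and calls to $f$ carry no information about $h$. It suffices to prove the distance bound for the random instance. Averaging then gives a fixed instance, and \eqref{sharp} gives the bound on the gap. In all three cases we take $L=L_h$.

\emph{Class (A).} Let $m=\lfloor(\kappa/128)^{1/2}\rfloor$, $a=D/\sqrt m$, and $w=(0,\dots,0,1)$. Index the coordinates by the edges of the complete $N$-ary tree of depth $m$. Let $I$ be a uniformly random root-to-leaf path, listed from the root, so that \eqref{spread} holds. Let $X$ be the convex hull of all the points $x^I$, and let $h=H_I$.

Any $x\in X$ can be written as $(1-\tau)x^I+\tau x'$, with $\tau\in[0,1]$ and $x'$ in the convex hull of the other paths. Then $\|x-x^I\|\le2\tau D$. No other path uses the edge $i_m$, so $x_{i_m}=(1-\tau)a$. By convexity and \eqref{grad},
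\[
h(x)-h(x^I)\ge\frac{L_ha^2\tau}{64m}\ge\frac{L_hD}{128m^2}\|x-x^I\|\ge\alpha\|x-x^I\| .
\]
Lemma~\ref{lem:chain} gives the distance bound for methods with at most $m/2$ calls.

\emph{Class (S).} Let $m=\lfloor(\kappa/128)^{2/5}\rfloor$, $a=D/\sqrt m$, and $w=(1/m,\dots,1/m)$. Let $n=mN$ and $X=[0,a]^n$. Split the coordinates into $m$ blocks of size $N$, and choose each $i_j$ independently and uniformly from the $j$th block. Then \eqref{spread} holds. Let $h(x)=H_I(x)+\alpha\sum_ix_i$.

We have $L_ha/(64m^2)=L_hD/(64m^{5/2})\ge2\alpha$. By \eqref{grad}, the entries of $\nabla h(x^I)$ are at most $-\alpha$ on $I$ and equal to $\alpha$ elsewhere. Hence $h(x)-h(x^I)\ge\alpha\|x-x^I\|_1\ge\alpha\|x-x^I\|$ on $X$. A call to $h$ is equivalent to a call to $H_I$, so Lemma~\ref{lem:chain} applies as before.

\emph{Class (B).} Let $X$ be the $\ell_1$ ball of radius $D$, and apply Lemma~\ref{lem:ball} with $n=\lfloor(\kappa/160)^{1/3}\rfloor$.

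For $C$ large and $c$ small, we have $m\ge1$ and $c\kappa^\theta\le m/2$ in the first two cases. In the third we have $n\ge20$ and $c\kappa^\theta\le n/20$.

\smallskip
(iii) Let $h=0$ and let $\omega$ be the indicator of a polytope $X$. Then $X_h=X$, and \eqref{sharp} holds for every $\alpha$. Take $m=\lfloor(L_fD^2/(128\epsilon))^\nu\rfloor$, choose $n$, $I$, and $w$ as for class (S) above, and let $f=H_I$ with $L=L_f$.

In classes (A) and (S), let $a=D/\sqrt m$ and $X=[0,a]^n$. By \eqref{grad}, $x^I$ solves \eqref{prob}, and $\|x^I\|=D$. In class (B), let $a=D/m$, so that $x^I$ lies in the ball $X$. In each case Assumption~\ref{ass} holds, $f^*\le f(x^I)$, and $L_fa^2/(64m)\ge2\epsilon$. The claim follows from \eqref{far} by averaging.
\end{proof}

\begin{remark}[Complexity guarantees]
Let $\kappa\ge C$ and $\epsilon<\min\{\alpha D/2,\,L_fD^2/C\}$. By Theorem~\ref{thm}, the worst-case number of calls needed to find an $\epsilon$-solution with probability at least $1/2$ is
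\[
\Theta\Big((L_hD/\alpha)^\theta+(L_fD^2/\epsilon)^\nu\Big).
\]
In the bound for R-APM, the ratio $L_h/\alpha$ is multiplied by $\|\nabla f(x^*)\|/\epsilon$. That product can thus be replaced by the additive term $\kappa^\theta$, and by nothing of smaller order. Randomization gains at most a constant factor.
\end{remark}

\begin{remark}[Restarts do not suffice]
R-APM does not attain the exponents $2/5$ and $1/3$, with or without restarts. Take $n=1$, $f=0$, $h(x)=-\alpha x$, and let $\omega$ be the indicator of $[-D,D]$. This instance is in both (S) and (B), and $X_h=\{D\}$. With stepsizes at most $1/L_h$ and momentum coefficients in $[0,1]$, the iterates satisfy $|x_{k+1}-x_k|\le|x_k-x_{k-1}|+\alpha/L_h$. Hence $x_K\le K(K+1)\alpha/(2L_h)$, and reaching $D/2$ requires $K(K+1)\ge\kappa$.
\end{remark}

The method above uses $\alpha$, which may be unknown. For that situation, \cite{SBY} gives an $\mathcal O(\epsilon^{-1})$ guarantee. Exact feasibility can be tested, so here the loss is only a constant factor.

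\begin{proposition}
Theorem~\ref{thm}(i) remains true, with a larger universal constant, for a method that is not given $\alpha$.
\end{proposition}
\begin{proof}
For $i=0,1,\dots$, run Stage 1 with $2^{-i}L_hD$ in place of $\alpha$. Stop when its output satisfies $q(\bar x)=\bar x$, which is equivalent to $\bar x\in X_h$. Run $i$ costs $\mathcal O(2^{\theta i})$ calls whether or not the guess is valid, and it succeeds if $2^i\ge\kappa$. The total is $\mathcal O(1+\kappa^\theta)$.

To project $y$ in Stage 2, compute $z=\prox_{t\omega}[y-tg]$ for $t=1,2,4,\dots$ until $\tilde h(z)=0$. This terminates by Lemma~\ref{lem:lin}(ii) and makes no calls. The final $z$ lies in $X_h$ and minimizes $t\tilde h+\frac12\|\cdot-y\|^2$. Since $\tilde h$ vanishes on $X_h$, we get $z=\Pi_{X_h}(y)$.
\end{proof}

\section{Conclusions and Future work}\label{sec:con}

For weakly sharp simple bilevel problems, the dimension-free oracle cost of the lower level is $\Theta(\kappa^{1/2})$ in general, $\Theta(\kappa^{2/5})$ over separable nonsmooth terms, and $\Theta(\kappa^{1/3})$ on the $\ell_1$ ball. These costs add to the single-level cost of the upper level. This settles how far the oracle bound of~\cite{SBY} under weak sharpness can be improved on the three classes.

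Two questions remain open. The first is whether the exponent $2/5$ can be reached with iterations as cheap as those of FISTA, since Algorithm~\ref{alg} requires high-dimensional integration. The second is whether the exponents decrease when $h$ is a least-squares loss, since our hard instances are not quadratic.

\begin{thebibliography}{99}
\small
\bibitem{SBY} S.~Samadi, D.~Burbano, and F.~Yousefian, ``Achieving optimal complexity guarantees for a class of bilevel convex optimization problems,'' in \emph{American Control Conference}, 2024. arXiv:2310.12247.
\bibitem{BT} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, pp.~183--202, 2009.
\bibitem{Chen} P.~Chen, X.~Shi, R.~Jiang, and J.~Wang, ``Penalty-based methods for simple bilevel optimization under H\"olderian error bounds,'' arXiv:2402.02155, 2024.
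\bibitem{Cao} J.~Cao, R.~Jiang, E.~Yazdandoost Hamedani, and A.~Mokhtari, ``An accelerated gradient method for convex smooth simple bilevel optimization,'' arXiv:2402.08097, 2024.
\bibitem{Song} W.~Song, X.~Shi, and R.~Jiang, ``Sharp regularization bounds for simple bilevel optimization: A value function approach,'' arXiv:2612.28016, 2026.
\bibitem{Zhang} H.~Zhang, L.~Chen, J.~Xu, and J.~Zhang, ``Functionally constrained algorithm solves convex simple bilevel problems,'' arXiv:2409.06530, 2024.
\bibitem{MS} R.~Merchav and S.~Sabach, ``A first-order method for nonconvex simple bi-level optimization,'' arXiv:2611.39663, 2026.
\bibitem{Ferris} M.~C. Ferris, ``Finite termination of the proximal point algorithm,'' \emph{Math. Program.}, vol.~50, pp.~359--366, 1991.
\bibitem{BF} J.~V. Burke and M.~C. Ferris, ``Weak sharp minima in mathematical programming,'' \emph{SIAM J. Control Optim.}, vol.~31, pp.~1340--1359, 1993.
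\bibitem{NN} A.~S. Nemirovskii and Yu.~E. Nesterov, ``Optimal methods of smooth convex minimization,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~25, no.~2, pp.~21--30, 1985.
\bibitem{RA} V.~Roulet and A.~d'Aspremont, ``Sharpness, restart, and acceleration,'' \emph{SIAM J. Optim.}, vol.~30, pp.~262--289, 2020.
\bibitem{MBGM} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina, ``Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization,'' arXiv:2609.21880, 2026.
\bibitem{Log} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh, ``The complexity of convex optimization with mismatched geometry,'' arXiv:2609.32910, 2026.
\bibitem{Ou} Y.~Ouyang, ``An $\mathcal O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball,'' arXiv:2609.10314, 2026.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, pp.~1--14, 2015.
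\bibitem{Beck} A.~Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{FT} M.~P. Friedlander and P.~Tseng, ``Exact regularization of convex programs,'' \emph{SIAM J. Optim.}, vol.~18, pp.~1326--1350, 2008.
\bibitem{Levin} A.~Yu. Levin, ``On an algorithm for the minimization of convex functions,'' \emph{Soviet Math. Dokl.}, vol.~6, pp.~286--290, 1965.
\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, pp.~307--358, 2007.
\bibitem{Sidak} Z.~\v Sid\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, pp.~626--633, 1967.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an, ``Lower bounds for parallel and randomized convex optimization,'' \emph{J. Mach. Learn. Res.}, vol.~21, no.~5, pp.~1--31, 2020.
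\end{thebibliography}

\end{document}
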